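# A Short Convergence Proof for Prediction Loss Guided Decision-Focused Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction loss guided decision-focused learning trains a model along the bisector of two gradients. Jeon et al. (2025) state that it converges to Pareto stationarity when the step sizes are square-summable but not summable, and that the rate is $\mathcal O(1/\sqrt T)$. We give a short proof that uses one consequence of the mean value theorem twice. Convergence holds because the loss would otherwise fall to $-\infty$, and the rate follows from a difference of squares. The proof does not need the bound on the update norms assumed in the original argument. It also repairs the rate, which that argument does not reach. Like the original proof, ours selects step sizes from the permitted class to obtain the rate, but ours depend on the iterates. We show that no permitted schedule fixed in advance achieves the rate on all problems.

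## 1 Introduction

In decision-focused learning (DFL), a forecast is judged by the action it leads to:

$$
\hat y=\mathcal M_\theta(x),\qquad a^*(\hat y)\in\arg\min_{a\in\mathcal A}c(a,\hat y).
$$

Here a model with parameters $\theta$ turns features $x$ into a forecast $\hat y$, and a solver picks a feasible action of least forecast cost. The prediction loss $\mathcal L_{pred}(\theta)$ scores the forecast, and the decision loss $\mathcal L_{dec}(\theta)$ scores the action.

Jeon et al. (2025) combine the gradients of the two losses. When their decay parameter is $\kappa=0$, the update bisects the two gradients, and its length is the geometric mean of their lengths. Their main result, Theorem 3.4, asserts convergence to Pareto stationarity at the rate $\mathcal O(1/\sqrt T)$.

Their proof assumes that the updates are bounded, controls a series of second-order errors, and deduces that a residual vanishes along a subsequence. For the rate, it selects $\eta_k=\eta_0(k+1)^{-\alpha}$ with $\alpha\in(\frac12,1)$ and compares two sums with integrals. This gives $\mathcal O(T^{-(1-\alpha)})$. Since $1-\alpha<\frac12$, the final passage to $\mathcal O(1/\sqrt T)$ is invalid.

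In this paper, we compare the residual with the step size at each iteration, which makes these estimates unnecessary. Our contributions are as follows:

- We prove the convergence claim for every permitted step size sequence, without assuming bounded updates.
- We prove the rate $\mathcal O(1/\sqrt T)$ for an explicit permitted sequence, using the same one-step inequality.
- We show that two more literal readings of the theorem are false. The rate does not hold for every permitted sequence, and the iterates need not have a limit.

## 2 Related Works

**Decision-Focused Learning.** Donti et al. (2017) and Wilder et al. (2019) train predictors through a downstream optimization problem. Jeon et al. (2025) steer this training with the prediction gradient, and Wang and Chen (2026) add a fairness objective. The only earlier proof we know that addresses the present theorem is the one by Jeon et al.

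**Gradient Perturbing Methods.** MGDA (Désidéri 2012) follows the shortest vector in the convex hull of the gradients. Katrutsa et al. (2020) follow the bisector, rescaled to lie in that hull, and we borrow their rescaling in Proposition 3.2. The center variant of DCGD (Hwang and Lim 2024) uses the bisector with another length.

The closest general analysis is that of Hu, Ho, and Yu (2026, Theorem 1), which extends Zoutendijk's argument for feasible directions. It gives an $\mathcal O(1/\sqrt T)$ rate for sufficiently aligned directions when the step sizes are chosen to ensure descent. It does not cover arbitrary diminishing step sizes, and the step sizes it proposes need not be square-summable. It therefore does not give the present theorem.

**Step Size Rules.** Our tools are classical. The contradiction argument for diminishing step sizes is standard (see Bertsekas and Tsitsiklis 2000). A step proportional to the residual appears in Lacoste-Julien (2016) and in Hu, Ho, and Yu (2026). Kamal (2010) stabilizes iterations by dividing the step by a state-dependent factor. We add a harmonic term to the proportional step, which places it in the required class and keeps the rate.

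Our counterexample uses the slow convergence of gradient methods on convex functions without minimizers, a phenomenon studied by Siegel and Wojtowytsch (2023). Li, Chen, and Wang (2026) prove a related obstruction for predetermined schedules in stochastic gradient descent.

## 3 Methodology

We first fix the update and the assumptions. We then explain the idea of the proof and state the results.

### 3.1 Problem Settings

Let $\mathcal L_{pred},\mathcal L_{dec}:\mathbb R^n\to\mathbb R$ be differentiable, with gradients that are Lipschitz with constants $M_{pred},M_{dec}>0$. Put

$$
\mathcal L:=\mathcal L_{pred}+\mathcal L_{dec},\qquad M:=M_{pred}+M_{dec},\qquad \Delta:=\mathcal L(\theta_0)-\inf\mathcal L,
$$

and assume $\Delta<\infty$. These assumptions hold throughout. Jeon et al. use their Lipschitz hypothesis in this form and introduce the lower bound within their proof. The lower bound cannot be dropped, as two equal nonconstant linear losses show.

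At a point $\theta$, write

$$
p:=\nabla\mathcal L_{pred}(\theta),\quad q:=\nabla\mathcal L_{dec}(\theta),\quad s:=\|p\|+\|q\|,\quad m:=\sqrt{\|p\|\|q\|}\le s/2 .
$$

The vector $b:=\|q\|p+\|p\|q$ bisects $p$ and $q$. The method with $\kappa=0$ is

$$
\theta_{k+1}=\theta_k-\eta_kg_k,\qquad g:=m\,\frac{b}{\|b\|}, \tag{1}
$$

where a subscript $k$ on a function of $\theta$ denotes its value at $\theta_k$. The method stops when $b=0$, which we encode by setting $g:=0$.

We call step sizes $\eta_k\ge0$ *admissible* if $\sum_k\eta_k=\infty$ and $\sum_k\eta_k^2<\infty$. This is the class in the original theorem.

### 3.2 Observation on the Residual and the Step Size

Define the *residual* and its normalized version by

$$
r:=\langle\nabla\mathcal L(\theta),g\rangle,\qquad \rho:=\frac{r}{1+m^2}.
$$

The residual $r_k$ is the quantity $m_k\psi_k$ by which Jeon et al. measure both convergence and its rate. Their proof also assumes $m_k\le A$. In that case $\rho_k\le r_k\le(1+A^2)\rho_k$, so the two measures are equivalent.

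One step lowers $\mathcal L$ by at least $(1+m_k^2)\,\eta_k(\rho_k-M\eta_k)$. If $\rho_k$ stays away from zero while $\eta_k\to0$, this is eventually at least a fixed multiple of $\eta_k$. If instead $2M\eta_k=\rho_k+\delta_k$, it is a multiple of $\rho_k^2-\delta_k^2$. These two observations give the two parts of the theorem.

### 3.3 Theoretical Analysis

We begin by checking that the residual measures Pareto stationarity. The proofs are in Appendix A.

**Definition 3.1 (Pareto Stationary Point).** Let $\gamma(\theta):=\min_{0\le\lambda\le1}\|\lambda p+(1-\lambda)q\|$. The point $\theta$ is *Pareto stationary* if $\gamma(\theta)=0$.

**Proposition 3.2 (Residual Formula).** At every point,

$$
r=s\sqrt{\frac{\|p\|\|q\|+\langle p,q\rangle}{2}}\;\ge\; s\gamma\;\ge\;2\gamma^2 .
$$

In particular, $r$ and $\rho$ are continuous and nonnegative, and they vanish exactly at the Pareto stationary points.

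We can now state the main result.

**Theorem 3.3 (Convergence to Pareto Stationarity).** The iterates (1) have the following properties.

**(i)** If $\eta_k\to0$ and $\sum_k\eta_k=\infty$, then $\liminf_k\rho_k=0$. In particular, this holds for all admissible step sizes.

**(ii)** The step sizes

$$
\eta_k=\frac{r_k+\frac1{k+1}}{2M(1+m_k^2)} \tag{2}
$$

are admissible, and for every $T\ge1$ they give

$$
\min_{0\le k<T}\rho_k\le\sqrt{\frac{4M\Delta+2}{T}} .
$$

If $m_k\le A$ for all $k$, both conclusions hold for $r_k$, with the last bound multiplied by $1+A^2$.

The last sentence gives the two conclusions that the proof of Jeon et al. sets out to establish. These are $\liminf_k m_k\psi_k=0$ for all admissible step sizes, and $\min_{k<T}m_k\psi_k=\mathcal O(1/\sqrt T)$ for a chosen admissible sequence.

Even without the bound $A$, part (i) provides a subsequence along which $\rho_k\to0$. By Proposition 3.2, all its accumulation points are Pareto stationary, and one exists whenever the iterates are bounded.

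## 4 Comparison and Results

We compare the two proofs and then examine how far the statement can be strengthened. Theorem 3.3 does not depend on this section.

### 4.1 Comparison of the Proofs

Both proofs start from a one-step bound on $\mathcal L$. Table 1 lists what each needs after that.

| | Jeon et al. (2025) | This paper |
|---|---|---|
| Bound $m_k\le A$ | Assumed | Used only to pass from $\rho$ to $r$ |
| Step sizes for convergence | Admissible | $\eta_k\to0$ and $\sum\eta_k=\infty$ |
| Convergence argument | Bound an error series, then a weighted residual series | The loss would tend to $-\infty$ |
| Rate argument | Weighted minimum and two integral comparisons | Difference of squares |
| Rate obtained | $\mathcal O(T^{-(1-\alpha)})$ with $\alpha>\frac12$ | $\mathcal O(T^{-1/2})$ |

*Table 1: Ingredients and conclusions of the two proofs.*

### 4.2 Results on Stronger Readings

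Under the full assumptions of the original proof, the same one-step bound recovers its estimate for power schedules. It also gives stationarity along the whole sequence.

**Proposition 4.1 (Whole Sequence).** Suppose that the step sizes are admissible and $m_k\le A$ for all $k$. Then

$$
\sum_k\eta_kr_k\le C:=\Delta+MA^2\sum_k\eta_k^2
\qquad\text{and}\qquad \gamma_k\to0 .
$$

Hence every accumulation point of the iterates is Pareto stationary. For $\eta_k=\eta_0(k+1)^{-\alpha}$ with $\alpha\in(\frac12,1)$, we have $\min_{k<T}r_k\le (C/\eta_0)\,T^{-(1-\alpha)}$.

The wording of the original theorem could also be read as promising a limit for $\theta_k$, or the rate for every admissible schedule. Neither is true.

**Proposition 4.2 (No Fixed Schedule Suffices).** For every admissible sequence $(\eta_k)$, there is a positive convex function $f:\mathbb R\to\mathbb R$, with $f$ and $f'$ both $1$-Lipschitz, such that the following holds. For $\mathcal L_{pred}=\mathcal L_{dec}=f$ and $\theta_0=0$, no point is Pareto stationary, and

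$$
\limsup_{T\to\infty}\ \sqrt T\min_{k<T}r_k=\infty .
$$

The same is true with $\rho_k$ or $\gamma_k$ in place of $r_k$.

In particular, no sharper analysis of the schedule $\eta_0(k+1)^{-\alpha}$ could give the stated rate. Admissible step sizes that achieve it on all problems must depend on the problem, as those in (2) do.

## 5 Conclusion

We have derived the convergence and the $\mathcal O(1/\sqrt T)$ rate of prediction loss guided DFL from a single inequality. The argument is shorter than the original, uses fewer assumptions, and closes its gap in the rate.

Two limitations remain. First, the rate is proved for the step sizes (2), which require a known Lipschitz bound $M$. By Proposition 4.2, it cannot be extended to all admissible step sizes. Second, like the original theorem, ours concerns exact gradients and $\kappa=0$.

## References

Bertsekas, D. P.; and Tsitsiklis, J. N. 2000. Gradient convergence in gradient methods with errors. *SIAM Journal on Optimization*, 10(3): 627–642.

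Désidéri, J.-A. 2012. Multiple-gradient descent algorithm (MGDA) for multiobjective optimization. *Comptes Rendus Mathématique*, 350: 313–318.

Donti, P.; Amos, B.; and Kolter, J. Z. 2017. Task-based end-to-end model learning in stochastic optimization. *NeurIPS*.

Hu, Z.; Ho, K.; and Yu, Y. 2026. A unified framework for gradient aggregation in multi-objective optimization. arXiv:2605.30452.

Hwang, Y.; and Lim, D.-Y. 2024. Dual cone gradient descent for training physics-informed neural networks. *NeurIPS*. arXiv:2409.18426.

Jeon, H.; Bae, H.; Kim, C.; Lee, Y.; and Kim, W. C. 2025. Prediction loss guided decision-focused learning. arXiv:2509.08359.

Kamal, S. 2010. Stabilization of stochastic approximation by step size adaptation. arXiv:1007.4689.

Katrutsa, A.; Merkulov, D.; Tursynbek, N.; and Oseledets, I. 2020. Follow the bisector: a simple method for multi-objective optimization. arXiv:2007.06937.

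Lacoste-Julien, S. 2016. Convergence rate of Frank-Wolfe for non-convex objectives. arXiv:1607.00345.

Li, R.; Chen, K.; and Wang, T. 2026. The exact time-uniform rate frontier for stochastic gradient descent on smooth convex objectives. arXiv:2609.08537.

Siegel, J. W.; and Wojtowytsch, S. 2023. A qualitative difference between gradient flows of convex functions in finite- and infinite-dimensional Hilbert spaces. arXiv:2310.17610.

Wang, Y.; and Chen, V. X. 2026. End-to-end fairness optimization with fair decision-focused learning. arXiv:2607.29441.

Wilder, B.; Dilkina, B.; and Tambe, M. 2019. Melding the data-decisions pipeline: decision-focused learning for combinatorial optimization. *AAAI*.

## A Proofs for Theorems

**Proof of Proposition 3.2.** Put $h:=\|p\|\|q\|+\langle p,q\rangle\ge0$. Expanding $b=\|q\|p+\|p\|q$ gives

$$
\langle p+q,b\rangle=sh,\qquad \|b\|^2=2m^2h .
$$

By the equality case of the Cauchy–Schwarz inequality, $h=0$ exactly when a gradient vanishes or the two point in opposite directions, that is, when $\gamma=0$. In that case $b=0$ and $r=0$.

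Otherwise $m>0$ and $r=msh/\|b\|=s\sqrt{h/2}>0$. Since $b/s$ is a convex combination of $p$ and $q$, we have $s\gamma\le\|b\|=2m\sqrt{h/2}\le r$. Finally, $2\gamma\le\|p+q\|\le s$. ∎

**Proof of Theorem 3.3.** Put $D_k:=1+m_k^2\ge1$. By the mean value theorem, $\mathcal L_k-\mathcal L_{k+1}=\eta_k\langle\nabla\mathcal L(\xi),g_k\rangle$ for some $\xi$ with $\|\xi-\theta_k\|\le\eta_km_k$. Since $\nabla\mathcal L$ is $M$-Lipschitz,

$$
\mathcal L_k-\mathcal L_{k+1}\;\ge\;\eta_kr_k-M\eta_k^2m_k^2\;\ge\;D_k\,\eta_k(\rho_k-M\eta_k). \tag{3}
$$

**(i)** Suppose that $\rho_k\ge2\varepsilon>0$ for all large $k$. Eventually $M\eta_k\le\varepsilon$, and then (3) gives $\mathcal L_k-\mathcal L_{k+1}\ge\varepsilon\eta_k$. As $\sum\eta_k=\infty$, this forces $\mathcal L_k\to-\infty$, a contradiction.

**(ii)** Rule (2) says that $2M\eta_k=\rho_k+\delta_k$, where $\delta_k:=1/((k+1)D_k)$. Thus (3) becomes

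$$
4M(\mathcal L_k-\mathcal L_{k+1})\;\ge\;D_k(\rho_k+\delta_k)(\rho_k-\delta_k)\;\ge\;\rho_k^2-\frac1{(k+1)^2}.
$$

Summing gives $\sum_k\rho_k^2\le4M\Delta+2$, which proves the rate. It also proves $\sum\eta_k^2<\infty$, because $(\delta_k)$ is square-summable too.

It remains to see that $\sum\eta_k=\infty$. The Lipschitz condition gives $s_{k+1}\le s_k+M\eta_km_k\le(1+M\eta_k)s_k$. If $\sum\eta_k$ were finite, then $s_k$, and hence $D_k$, would be bounded. But then $2M\sum\eta_k\ge\sum\delta_k=\infty$, a contradiction.

The last assertion of the theorem follows from $r_k=D_k\rho_k$. ∎

## B Proofs for the Additional Results

**Proof of Proposition 4.1.** Summing the first inequality in (3) gives $\sum\eta_kr_k\le C$. The bound for the power schedule follows because $\eta_k\ge\eta_0T^{-\alpha}$ for $k<T$.

The function $\gamma$ is a minimum of $M$-Lipschitz functions, so it is $M$-Lipschitz. Proposition 3.2 gives $2m\gamma\le s\gamma\le r$. Therefore

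$$
|\gamma_{k+1}^2-\gamma_k^2|\le M\eta_km_k\,(2\gamma_k+M\eta_km_k)\le M\eta_kr_k+M^2A^2\eta_k^2 .
$$

The right side is summable, so $\gamma_k^2$ converges. Its limit is zero because $2\gamma_k^2\le r_k$ and $\liminf r_k=0$. The claim about accumulation points follows from the continuity of $\gamma$. ∎

**Proof of Proposition 4.2.** Put $P_T:=\sum_{k<T}\eta_k$ and $K:=(1+\sum_k\eta_k^2)^{1/2}$. For $N<T$, the Cauchy–Schwarz inequality gives

$$
P_T\le P_N+\sqrt T\,\Big(\sum_{k\ge N}\eta_k^2\Big)^{1/2}.
$$

Letting $T\to\infty$ and then $N\to\infty$ shows that $P_T=o(\sqrt T)$. Since also $P_T\to\infty$, we can choose $T_1<T_2<\cdots$ with $1\le P_{T_j}\le8^{-j}\sqrt{T_j}$. Set $\varepsilon_j:=P_{T_j}^{-1/2}\le1$ and

$$
f(\theta):=\sum_{j\ge1}2^{-j}\log\big(1+e^{-\varepsilon_j\theta}\big),
\qquad\text{so that}\qquad
-f'(\theta)=\sum_{j\ge1}\frac{2^{-j}\varepsilon_j}{1+e^{\varepsilon_j\theta}} .
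$$

Both series converge locally uniformly. The function $f$ is positive, and $f'$ is increasing and $1$-Lipschitz with values in $(-1,0)$.

Take both losses equal to $f$. Then $g=f'$, $\gamma=m=|f'|>0$, and $r=2(f')^2$. In particular, no point is Pareto stationary, and each of $r,\rho,\gamma$ is at least $(f')^2$.

Proposition 4.1, with $M=2$, $A=1$ and $\Delta\le2\log2<2$, gives $\sum_k\eta_kf'(\theta_k)^2\le K^2$. For $k<T_j$, the Cauchy–Schwarz inequality then yields

$$
\theta_k=\sum_{i<k}\eta_i|f'(\theta_i)|\le K\sqrt{P_{T_j}}=K/\varepsilon_j .
$$

Keeping only the $j$-th term of the series for $-f'$, we obtain

$$
\sqrt{T_j}\,\min_{k<T_j}f'(\theta_k)^2\;\ge\;\frac{4^{-j}\sqrt{T_j}}{(1+e^K)^2P_{T_j}}\;\ge\;\frac{2^j}{(1+e^K)^2}\;\longrightarrow\;\infty. \qquad ∎
$$
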